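# How Many States Does Multi-Class Multicalibration Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Kalai, Reingold, Sharan and Wieder construct omnipredictors from multicalibrated partitions, in whose states the label is nearly uncorrelated with every hypothesis. For $l$ labels and accuracy $\alpha$, their partitions have $\alpha^{-O(l)}$ states. The known lower bounds of this kind use hypothesis classes tailored to $\alpha$. We ask what an additional label costs when the class is fixed.

For halfspaces in $\mathbb R^d$, we show that the worst-case number of states is $\Theta(\alpha^{-\theta})$, where
$$\theta=d\left(1-\Big(\frac d{d+1}\Big)^{l-1}\right).$$
Thus each label adds to the exponent only $d/(d+1)$ times what the previous one added. We also show that $\tilde\Theta(\alpha^{-\theta-2})$ samples are necessary and sufficient to learn a multicalibrated predictor. For real-valued labels the number of states is $\tilde\Theta(\alpha^{-d})$.

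The upper bounds extend to every class of finite VC dimension, with a suitable $d$. They come from rounding a prediction one coordinate at a time, preserving calibration on ever larger regions of the domain.

## 1 Introduction

Suppose that a clinic takes $d$ measurements of each patient and must distinguish $l$ diagnoses. It wants to sort patients into categories and publish one distribution over diagnoses per category. Different physicians will act on this table with different costs in mind. Gopalan et al. [GKRSW22] showed that one table serves all convex Lipschitz costs if the categories form a *multicalibrated partition* for a benchmark class $\mathcal C$. How long must the table be?

We use their definition [GKRSW22, Definition 5.7]. Let $\mathcal D$ be a distribution on $\mathcal X\times[l]$. A partition of $\mathcal X$ into states $S_1,\dots,S_m$ is *$\alpha$-approximately multicalibrated* if
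$$\sum_i\mathcal D(S_i)\,\Big|\mathrm{Cov}\big[c(x),\mathbb 1(y=j)\mid x\in S_i\big]\Big|\le\alpha\qquad\text{for all }c\in\mathcal C,\ j\in[l].\tag{1}$$

With an ideal weak learner, their Theorem 9.2 gives $m=O(\alpha^{-3(l-1)})$. If computation is ignored, there are two simple alternatives. Discretizing the conditional label distribution gives $O(\alpha^{-(l-1)})$ states. For halfspaces, discretizing the features gives $O(\alpha^{-d})$ states. Each alternative makes only one argument of the covariance nearly constant, and neither is optimal for any $d$ and $l$.

### 1.1 Each label costs less than the one before

Let $\mathcal C$ be the class of halfspaces in $\mathbb R^d$, and put
$$q=\frac d{d+1},\qquad\theta=q+q^2+\dots+q^{l-1}=d\,(1-q^{l-1}).$$
Implied constants may depend on $d$ and $l$. A tilde hides powers of $\log(1/\alpha)$.

**Our main result.** We determine the number of states up to a constant factor.

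**Theorem 1.1.** *Every distribution on $\mathbb R^d\times[l]$ with a nonatomic marginal on $\mathbb R^d$ has an $\alpha$-approximately multicalibrated partition with $O(\alpha^{-\theta})$ states. For every small $\alpha$, some such distribution requires $\Omega(\alpha^{-\theta})$ states.*

If points may be assigned to states at random, the same statement holds for arbitrary marginals. Here are some values of $\theta$.

| | $l=2$ | $l=3$ | $l=4$ | $l\to\infty$ |
|---|---|---|---|---|
| $d=1$ | $1/2$ | $3/4$ | $7/8$ | $1$ |
| $d=2$ | $2/3$ | $10/9$ | $38/27$ | $2$ |
| $d=3$ | $3/4$ | $21/16$ | $111/64$ | $3$ |

**Sample complexity.** A learner must find the states and also estimate a label distribution for each. Up to logarithms, finding the states costs nothing extra.

**Theorem 1.2.** *The number of samples needed to output, with probability $2/3$ for every $\mathcal D$, a randomized predictor with multicalibration error at most $\alpha$ is $\tilde\Theta(\alpha^{-\theta-2})$.*

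The general-purpose bound is $\tilde O(\alpha^{-(l+1)})$. For three labels in the plane, Theorem 1.2 replaces its exponent $4$ by the optimal exponent $28/9$.

**Other hypothesis classes.** Both theorems hold unchanged for polynomial thresholds of bounded degree on $\mathbb R^d$, and for bounded-depth decision trees over halfspaces. The upper bounds hold, with some $d$, for every class of finite VC dimension. Since $\theta<l-1$, no fixed VC class needs $\alpha^{-(l+1)}$ samples.

**Real-valued labels.** For $y\in[0,1]$, [GKRSW22, Definition 5.8] requires (1) for all events $y\in J$ with $J$ an interval. Here it is nearly optimal to ignore the labels.

**Theorem 1.3.** *For real-valued labels and nonatomic marginals, the worst-case number of states is $\tilde\Theta(\alpha^{-d})$.*

**What we do not show.** The sample-optimal learner does not run in polynomial time. Our lower bounds concern multicalibration, and do not rule out smaller omnipredictors obtained by other means.

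### 1.2 Technical overview: one coordinate at a time

Write $r=l-1$. Cutting the domain into $k$ cells determines a halfspace up to error $k^{-1/d}$. A grid of spacing $h$ determines a prediction up to error $h$. Doing both makes covariances as small as $hk^{-1/d}$, but uses $kh^{-r}$ states. To economize, different cells must share states. This is harmless if each shared state is calibrated within each cell.

If predictions could always be rounded to the grid in this calibrated way, about $k+h^{-r}$ states would suffice, for an exponent of $dr/(d+r)$. That exponent is correct for two labels and **false for three or more**. Calibrated values must lie in the convex hull of the original ones. That hull may be a segment, and a segment usually misses every grid point.

1. **Rounding one coordinate.** A long segment cannot miss the grid *hyperplanes*. So within a cell we can move all predictions onto grid hyperplanes, apart from one small cluster that receives its own state.
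2. **Repeating at a coarser scale.** We recurse inside each hyperplane. Every pair of a cell and a hyperplane may now need its own state, so we can afford fewer cells and must use a finer grid. Balancing the $r$ stages produces the geometric series for $\theta$.
3. **Every stage is necessary.** In our hard distribution, the $j$-th coordinate of the label distribution varies at the $j$-th scale of the domain.
4. **Learning the rounding.** Calibrated roundings can have too many parameters to generalize. We design one that affects any single test through only logarithmically many parameters per state.

### 1.3 Organization of this paper

Section 2 discusses related work and Section 3 fixes notation. Section 4 constructs small partitions. Section 5 proves the matching lower bound and Theorem 1.3. Section 6 proves Theorem 1.2. Routine proofs are in Appendix A.

## 2 Related work

**Sample complexity of multicalibration.** Multicalibration is due to Hébert-Johnson et al. [HKRR18]. The closest work to ours is by Collina, Lu, Noarov and Roth [CLNR26]. For binary labels they obtain the rate $\tilde\Theta(\alpha^{-3})$ in the worst case over polynomially large classes. Their upper bound uses the algorithm of [NRRX25], which on a grid in the simplex gives $\tilde O(\alpha^{-(l+1)})$. Lu et al. [LBPK26] prove a lower bound of $\tilde\Omega(\alpha^{-(k+2)})$ for $k$-level properties. In both lower bounds the hard class changes with $\alpha$. Gibbs and Tibshirani [GT25] earlier proved a binary $\Omega(\alpha^{-5/2})$ bound for deterministic predictors.

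We borrow from [CLNR26] the plan of showing that a multicalibrated predictor decodes the instance, and then applying Fano's inequality.

**Many labels.** Huang et al. [HMRZ26] give online multi-class guarantees that adapt to the dimension of the conditional means. We assume nothing about these means. Multi-class omniprediction is studied in [HTY26, ROK26], where the worst-case exponents grow linearly in $l$.

**Tools.** We use low-crossing matchings [CW89, Hau95] and the halving method of discrepancy theory [Mat99]. Our roundings are garblings in the sense of Blackwell [Bla53]. Writing smooth functions as mixtures of halfspaces is a familiar device from [Bar93]. Our learner starts from an outcome-indistinguishable predictor [DKRRY21], obtained by the minimax method of [GJNPR22, NRRX25].

## 3 Notation and Preliminaries

Let $r=l-1$. We identify the labels with the vertices $e_1,\dots,e_r,0$ of
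$$\Delta=\Big\{u\in\mathbb R^r:u\ge0,\ \sum_iu_i\le1\Big\},$$
and write $f^*(x)=\mathbf E[y\mid x]$. The unmarked norm $\|\cdot\|$ is the $\ell_\infty$ norm. Classes $\mathcal C$ are $\{0,1\}$-valued, contain the constant $1$, and satisfy the usual measurability conditions.

For $0\le j\le r$ let $\theta_j=d(1-q^j)$. Then $\theta_r=\theta$, and
$$\theta_j-\theta_{j-1}=q^j,\qquad\theta_j/d+q^j=1.\tag{2}$$

### 3.1 Partitions and predictors

A *predictor* is a random variable $v$ with finitely many values in $\Delta$, computed from $x$ and independent randomness. Its multicalibration error is
$$\mathrm{MC}(v)=\sup_{c\in\mathcal C}\sum_u\big\|\mathbf E[c(x)(y-u)\mathbb 1(v=u)]\big\|_1=\sup_{c,\sigma}\mathbf E\big[c(x)\langle\sigma(v),y-v\rangle\big],$$
where $\sigma$ ranges over maps $\Delta\to[-1,1]^r$. For $l=2$ this is the error used in [CLNR26]. The next two lemmas let us work only with predictors.

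**Lemma 3.1.** *The level sets of a predictor $v$ form a (randomized) partition satisfying (1) with $\alpha=2\,\mathrm{MC}(v)$. Conversely, if a partition satisfies (1), then predicting the mean label in each state gives $\mathrm{MC}\le r\alpha$.*

**Lemma 3.2.** *Suppose that $\mathcal C$ has finite VC dimension and the marginal of $x$ is nonatomic. For every predictor $v$ and every $\zeta>0$, some deterministic predictor with values in the range of $v$ has error at most $\mathrm{MC}(v)+\zeta$.*

### 3.2 Classes with few crossings

**Definition 3.3.** A class $\mathcal C$ of finite VC dimension has *crossing dimension $d$* if every multiset of $2n$ points has a perfect matching in which each $c\in\mathcal C$ separates $O(n^{1-1/d})$ pairs.

Suppose that any $n$ members of $\mathcal C$ cut $\mathcal X$ into $O(n^d)$ regions, where $d>1$. Then $\mathcal C$ has crossing dimension $d$ ([CW89, Hau95]; see [Mat99, Section 5.4]). Every VC class satisfies this hypothesis for some $d$. The classes on $\mathbb R^d$ named in Section 1.1 satisfy it when $d\ge2$, and on the line it suffices to match consecutive points. In upper bounds, constants may also depend on the class.

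**Lemma 3.4 (Representatives).** *Let $\mathcal C$ have crossing dimension $d$, let $\mu$ be a distribution on $\mathcal X$, and let $k\ge1$. There is a randomized map $x\mapsto z\in\mathcal X$ with at most $k$ values such that*
$$\Pr_{x\sim\mu}[c(x)\ne c(z)]=O(k^{-1/d})\qquad\text{for all }c\in\mathcal C.$$
*It can be found from $O(k^{1+2/d}\log 2k)$ samples of $\mu$, with any fixed success probability below $1$.*

## 4 Small multicalibrated partitions

The goal of this section is the following theorem. With Lemmas 3.1 and 3.2, it gives the upper bound in Theorem 1.1.

**Theorem 4.1.** *If $\mathcal C$ has crossing dimension $d$, then every $\mathcal D$ has a predictor with $O(\alpha^{-\theta})$ values and error $O(\alpha)$.*

### 4.1 Calibrated rounding

A *$j$-flat* is a nonempty subset of $\Delta$ specified by fixing $r-j$ coordinates. The other $j$ coordinates are *free*, and we regard the specification as part of the flat. An *$h$-child* of a flat is a flat obtained by fixing one more coordinate at a multiple of $h$.

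**Definition 4.2.** An *$h$-rounding* on a flat $F$ is a randomized map $w\mapsto(w',F')$ with two kinds of output:

- $F'$ is an $h$-child of $F$ and $w'\in F'$; or
- $F'=\mathsf{stop}$ and $w'$ is one fixed point of $F$.

For a random input $w$, the rounding has *cost $K$* and *bias $\kappa$* if
$$\mathbf E\big[\|w-w'\|\mid w\big]\le Kh\ \text{ almost surely},\qquad\mathbf E\,\big\|\mathbf E[w-w'\mid w',F']\big\|\le\kappa.$$

**Lemma 4.3.** *Every finitely supported $w\in F$ has an $h$-rounding with finitely many outputs, cost $4$ and bias $0$.*

*Proof.* As long as two atoms of the law of $w$ are more than $2h$ apart, remove equal mass from both, exhausting one of them. This writes the law as a mixture of uniform distributions on distant pairs and a remainder of diameter at most $2h$. Both bounds are preserved under mixtures, so we treat the components separately.

On the remainder we stop and output its mean. This has cost $2$ and bias $0$.

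Consider a pair $\{a,b\}$ with $\|a-b\|=|a_i-b_i|=L>2h$. Coordinate $i$ is free. Choose $s,t\in[0,h/L]$ so that
$$a'=a+s(b-a),\qquad b'=b+t(a-b)$$
have $i$-th coordinates in $h\mathbb Z$. Since $s,t<1/2$, there is a random $w'\in\{a',b'\}$ with mean $(a+b)/2$.

Given $w'$, draw $w\in\{a,b\}$ with mean $w'$. Then $w$ is uniform on $\{a,b\}$. Our rounding is the conditional law of $w'$ given $w$, with $F'$ fixing coordinate $i$ at $w'_i$. Its bias is zero by construction. Moreover,
$$\mathbf E\|w-w'\|\le2L\max\{s(1-s),\,t(1-t)\}\le2h.$$
Conditioning on $w$ at most doubles this. ∎

### 4.2 Multicalibration through repeated rounding

For $j\in[r]$ set
$$h_j=\alpha^{q^j},\qquad k_j=\alpha^{-\theta_j},\qquad\delta_j=k_j^{-1/d}.$$
By (2),
$$h_j\delta_j=\alpha,\qquad k_j=\frac1{h_1\cdots h_j}.\tag{3}$$

Put $z_{r+1}=x$. For $j=r,\dots,1$, obtain $z_j$ from $z_{j+1}$ by applying Lemma 3.4 to the law of $z_{j+1}$, with $k=k_j$. Since $\delta_r\le\dots\le\delta_1$, every $c\in\mathcal C$ satisfies
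$$\Pr[c(x)\ne c(z_j)]=O(\delta_j)\qquad\text{for all }j\in[r].\tag{4}$$

A *group* at stage $j$ is a pair $(z,F)$. Here $z$ is a value of $z_j$, and $F$ is a $j$-flat reached from $\Delta$ by taking an $h_r$-child, then an $h_{r-1}$-child, and so on. A *cascade* assigns an $h_j$-rounding on $F$ to each such group.

The cascade runs as follows, with fresh randomness at every step. It starts from a pair $(x,w_r)$ and $F_r=\Delta$. At stage $j=r,\dots,1$ it applies the rounding of $(z_j,F_j)$ to $w_j$, obtaining $(w_{j-1},F_{j-1})$. If that rounding stops, the cascade outputs $v=w_{j-1}$. If no rounding stops, it outputs $v=w_0$.

The key ingredient is that each stage contributes only a product of two small errors.

**Lemma 4.4.** *A cascade has $O(\alpha^{-\theta})$ possible outputs. Suppose that each group's rounding has cost $K$ and bias $\kappa$ for the conditional law of its input. Then for every $c$ satisfying (4) and every $\sigma:\Delta\to[-1,1]^r$,*
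$$\mathbf E\big[c(x)\langle\sigma(v),w_r-v\rangle\big]\le O(K\alpha+\kappa).$$

*Proof.* There are $O(1/(h_{j+1}\cdots h_r))$ reachable $j$-flats. By (3), each stage has $O(k_r)$ groups, and each group has one stopping value. There are also $O(k_r)$ reachable $0$-flats, each a single point. This proves the first claim.

Let $A_j$ be the event that stage $j$ is run. Then
$$w_r-v=\sum_j\mathbb 1(A_j)\,(w_j-w_{j-1}).$$
In the $j$-th term, split $c(x)$ as $(c(x)-c(z_j))+c(z_j)$.

The rounding sees only $(z_j,F_j,w_j)$, so its cost bound remains valid after conditioning on $x$. Hence the first part contributes at most
$$rKh_j\Pr[c(x)\ne c(z_j)]=O(Kh_j\delta_j)=O(K\alpha).$$

For the second part, condition on $A_j$ and on $(z_j,F_j,w_{j-1},F_{j-1})$. Now $c(z_j)$ is fixed and $v$ is independent of $w_j$. We may therefore replace $w_j-w_{j-1}$ by its conditional mean. By the bias bound, this part contributes at most $r\kappa$. Summing over $j$ completes the proof. ∎

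*Proof of Theorem 4.1.* Let $w_r$ be $f^*(x)$ with its coordinates rounded down to multiples of $\alpha$. Choose the roundings by Lemma 4.3, stage by stage. Since $v$ is independent of $y$ given $x$,
$$\mathbf E[c(x)\langle\sigma(v),y-v\rangle]\le\mathbf E[c(x)\langle\sigma(v),w_r-v\rangle]+r\alpha.$$
By Lemma 4.4 the right side is $O(\alpha)$. ∎

## 5 Limits for small partitions

In this section $\mathcal C$ is the class of halfspaces, and implied constants depend only on $d$.

### 5.1 A distribution with one scale per coordinate

Fix $\varepsilon\in(0,1]$, and let
$$b_j=\Big\lfloor\frac{\theta_j}d\log_2\frac1\varepsilon\Big\rfloor,\qquad n_j=2^{d(b_j-b_{j-1})},\qquad\rho_j=2^{-j-b_j}.$$
By (2),
$$\frac{n_j}{\rho_j}\le\frac{2^{d+j}}\varepsilon,\qquad M:=n_1\cdots n_r\ge2^{-d}\varepsilon^{-\theta}.\tag{5}$$

The *core* of a cube is the concentric cube of half the side. The level-$0$ cube is $[0,1]^d$. Divide the core of each level-$(j-1)$ cube into $n_j$ equal children. These are the level-$j$ cubes, and they have side $\rho_j$.

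Number the children $0,\dots,n_j-1$ in recursive dyadic order. Thus every block of $2^{dk}$ consecutive numbers starting at a multiple of $2^{dk}$ forms a subcube.

Let $x$ be uniform on the union of the cores of the level-$r$ cubes. It has an address $a(x)=(a_1,\dots,a_r)$, which is uniform over $M$ possibilities. Define $\mathcal D_0$ by $f^*(x)=(p_1(a_1),\dots,p_r(a_r))$, where
$$p_j(i)=\frac1{4r}\Big(1+\frac{i+1/2}{n_j}\Big).$$

A point $u\in\Delta$ also has an address: $a_j(u)$ is an index $i$ minimizing $|p_j(i)-u_j|$. Consecutive values of $p_j$ differ by $1/(4rn_j)$, so
$$\frac{p_j(i)-u_j}{i-a_j(u)}\ge\frac1{8rn_j}\qquad\text{for }i\ne a_j(u).\tag{6}$$

We show that a multicalibrated prediction reveals the address of $x$.

**Theorem 5.1.** *There is $\Lambda=O(r2^r)$, with $\Lambda\ge1$, such that under $\mathcal D_0$ every predictor satisfies*
$$\Pr[a(x)\ne a(v)]\le\Lambda\,\mathrm{MC}(v)/\varepsilon.$$

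For a level-$(j-1)$ cube $Q$ and a child index $i_0$, let $G_{Q,i_0}(x)=1/(i-i_0)$ if $x$ lies in a child $i\ne i_0$ of $Q$. Let it be $0$ otherwise. The next lemma expresses all these functions using a *single* distribution over halfspaces. This matters because the hypothesis in (1) may not vary with the state.

**Lemma 5.2.** *There is a probability measure $\lambda$ on $\mathcal C$ with the following property. For every $j,Q,i_0$ there is a function $g$ with $|g|=O(1)$ such that, on the support of $x$,*
$$\rho_j\,G_{Q,i_0}(x)=\int g(c)\,c(x)\,d\lambda(c).$$

*Proof.* Fix a smooth even function $\varphi$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. Let $\omega$ be a uniform unit vector. Fourier inversion in polar coordinates gives
$$\varphi(x)=\mathbf E_\omega\,\Phi_\omega(\langle\omega,x\rangle),\qquad\Phi_\omega(t)=C_d\int_{\mathbb R}\hat\varphi(\xi\omega)\,|\xi|^{d-1}e^{\mathrm i\xi t}\,d\xi.$$
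The function $\Phi_\omega$ is real and vanishes at infinity. The function $\xi|\xi|^{d-1}\hat\varphi(\xi\omega)$ and its first two weak derivatives are integrable, uniformly in $\omega$. Hence $|\Phi_\omega'(t)|=O(1/(1+t^2))$.

Let $o_i$ be the center of child $i$. On the support of $x$, the indicator of that child equals $\varphi((x-o_i)/\rho_j)$. Therefore
$$\rho_jG_{Q,i_0}(x)=\mathbf E_\omega\int_{\mathbb R}H(\omega,t)\,\mathbb 1(\langle\omega,x\rangle\ge t)\,dt,$$
where
$$H(\omega,t)=\sum_{i\ne i_0}\frac1{i-i_0}\,\Phi'_\omega\Big(\frac{t-\langle\omega,o_i\rangle}{\rho_j}\Big).$$

We claim that $|H|=O(1)$. For $k\ge1$, the indices with $2^{d(k-1)}\le|i-i_0|<2^{dk}$ lie in at most three subcubes, each with at most $2^k$ children per side. Some coordinate of $\omega$ has absolute value at least $d^{-1/2}$. Along a row of children in that coordinate direction, the values $|\Phi'_\omega|$ sum to $O(1)$. There are $O(2^{k(d-1)})$ rows, so these indices contribute $O(2^{-k})$. Summing over $k$ proves the claim.

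The range $t>\sqrt d$ contributes nothing to the integral. The range $t<-\sqrt d$ contributes a constant. That constant is $O(1)$, because both $\rho_jG_{Q,i_0}$ and the integral over $|t|\le\sqrt d$ are $O(1)$. So we let $\lambda$ put half its mass on the constant $1$, and half on the halfspace with uniform $\omega$ and uniform $t\in[-\sqrt d,\sqrt d]$. ∎

*Proof of Theorem 5.1.* Fix $j$. For $u\in\Delta$, let $Q(u)$ be the cube with address $(a_1(u),\dots,a_{j-1}(u))$, and let $G_u=G_{Q(u),a_j(u)}$. Let $g_u$ be the corresponding function from Lemma 5.2. Then
$$\rho_j\,\mathbf E[G_v(x)(y_j-v_j)]=\int\mathbf E[c(x)\,g_v(c)\,(y_j-v_j)]\,d\lambda(c)\le O(\mathrm{MC}(v)).$$

On the left, replace $y_j$ by its conditional mean $p_j(a_j(x))$. The integrand vanishes unless $a(x)$ and $a(v)$ first differ at position $j$. On that event it is at least $1/(8rn_j)$, by (6). So the event has probability $O(rn_j\mathrm{MC}(v)/\rho_j)$. Now sum over $j$ and use (5). ∎

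*Proof of the lower bound in Theorem 1.1.* Take $\varepsilon=2\Lambda r\alpha$. By Lemma 3.1 and Theorem 5.1, a partition satisfying (1) yields a predictor with $\Pr[a(x)=a(v)]\ge1/2$. Since $a(x)$ is uniform, the number of states is at least
$$M/2\ge2^{-d-1}(2\Lambda r\alpha)^{-\theta}.\tag{7}$$
This holds for randomized partitions as well. ∎

### 5.2 Real-valued labels

*Proof of Theorem 1.3.* For the upper bound, use the values of $z$ in Lemma 3.4 as states, with $k=O(\alpha^{-d})$. For any event determined by $y$, the left side of (1) is at most
$$\sum_i\min_{b\in\{0,1\}}\Pr[x\in S_i,\ c(x)=b]\le\Pr[c(x)\ne c(z)]\le\alpha/2.$$
The argument of Lemma 3.2 removes the randomness while changing the sum on the left arbitrarily little, uniformly in $c$.

For the lower bound, place the $l$ labels of $\mathcal D_0$ at distinct points of $[0,1]$. The condition for intervals implies (1), so (7) applies. Take $r=\lceil(d+1)\ln\ln(1/\alpha)\rceil$. Then $\Lambda r$ is polylogarithmic in $1/\alpha$. Also $q^r\le1/\ln(1/\alpha)$, so $\alpha^{-\theta}\ge e^{-d}\alpha^{-d}$. ∎

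## 6 Learning from samples

We first prove the upper bound in Theorem 1.2, in the following form.

**Theorem 6.1.** *If $\mathcal C$ has crossing dimension $d$, then $\tilde O(\alpha^{-\theta-2})$ samples suffice to find, with probability $2/3$, a predictor with error at most $\alpha$ and $\tilde O(\alpha^{-\theta})$ values.*

The learner does not know $f^*$, so it runs a cascade on a substitute. The substitute must pass every test that the cascade might later produce. We therefore need roundings that generate few tests.

### 6.1 Roundings with few effective parameters

Fix a flat $F$ and $h\ge\alpha$. Let $L_s=2^{-s}$, and let $T$ be the least $s\ge0$ with $L_s<8h$. An *anchored $h$-rounding* has three kinds of parameters:

- anchors $u_0,\dots,u_T\in F$ whose free coordinates are multiples of $\alpha$;
- probabilities $\eta_0,\dots,\eta_{T-1}$;
- finitely supported laws $\nu_0,\dots,\nu_{T-1}$ on pairs $(w',F')$, where $F'$ is an $h$-child of $F$ and $w'\in F'$.

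For $s<T$, call $w$ *far in round $s$* if $\|w-u_s\|>L_s/4$. For such a $w$, let $i$ be the first coordinate attaining this norm. It is a free coordinate. Let $\tau=\tau_s(w)\ge0$ be least such that
$$R_s(w)=(1-\tau)w+\tau u_s$$
has $i$-th coordinate in $h\mathbb Z$. This point comes with the child that fixes coordinate $i$. We have
$$\|w-R_s(w)\|\le h,\qquad\tau\le4h/L_s\le1/2.$$

In round $s=0,\dots,T-1$, the rounding outputs a sample of $\nu_s$ with probability $\eta_s$. Otherwise it outputs $R_s(w)$ if $w$ is far, and continues to the next round if not. In round $T$ it stops and outputs $u_T$.

**Lemma 6.2.** *Every finitely supported $w\in F$ has an anchored $h$-rounding with cost $O(\log(1/\alpha))$ and bias $\alpha$.*

*Proof.* We choose the parameters round by round, arbitrarily for rounds that are never reached. Let $\pi_s$ be the law of $w$ given that round $s$ is reached. Its support has diameter at most $L_s$, since no far point survives the previous round.

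Let $\bar u_s$ be the mean of $\pi_s$. Obtain $u_s\in F$ by rounding the free coordinates of $\bar u_s$ down to multiples of $\alpha$. For $s<T$, put $\gamma(w)=\tau_s(w)/(1-\tau_s(w))$ if $w$ is far, and $\gamma(w)=0$ otherwise. Define $\eta_s$ by
$$\frac{\eta_s}{1-\eta_s}=\mathbf E_{\pi_s}\gamma\le\frac{8h}{L_s}.$$
To sample $\nu_s$, choose an atom $a$ with probability proportional to $\pi_s(a)\gamma(a)$ and return $R_s(a)$. If $\eta_s=0$, then $\nu_s$ is irrelevant.

*Cost.* A sample of $\nu_s$ is within $L_s+\alpha\le2L_s$ of $w$. Such outputs therefore contribute at most $16h$ per round to the expected distance. An output $R_s(w)$ is within $h$ of $w$, and a stopping output is within $9h$. The cost is thus at most $16T+9$.

*Bias.* Condition on reaching round $s<T$, and fix a far atom $a$. Let $E_a$ be the event that this round outputs $R_s(a)$, either directly from the input $a$ or because $\nu_s$ chose $a$. The definition of $\gamma$ gives $a-R_s(a)=\gamma(a)(R_s(a)-u_s)$. Hence
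$$\begin{aligned}\mathbf E[(w-w')\mathbb 1(E_a)]&=(1-\eta_s)\,\pi_s(a)\Big[a-R_s(a)+\gamma(a)\big(\bar u_s-R_s(a)\big)\Big]\\&=(1-\eta_s)\,\pi_s(a)\,\gamma(a)\,(\bar u_s-u_s).\end{aligned}$$
Its norm is at most $\alpha\Pr[E_a]$. Given that the rounding stops, the mean of $w-w'$ is $\bar u_T-u_T$, of norm at most $\alpha$.

Over all rounds, these events partition the probability space, and each determines the output. The triangle inequality gives bias $\alpha$. ∎

The laws $\nu_s$ may be complicated, but a test sees each of them only through one average. To make this precise, fix the maps producing $z_r,\dots,z_1$. Let $\mathcal A$ be the set of affine functions from $\Delta$ to $[-2,2]$. For a cascade of anchored roundings and a map $\sigma$, define $\Psi(z,w)\in\mathcal A$ by
$$\Psi(z,w)(p)=\mathbf E\,\langle\sigma(v),p-v\rangle,$$
where the cascade is run from $z_r=z$ and $w_r=w$.

**Lemma 6.3.** *There is a family $\mathcal N$ of $\mathcal A$-valued functions, with $\log|\mathcal N|=\tilde O(\alpha^{-\theta})$, that approximates every such $\Psi$ within $\alpha$, uniformly in $(z,w,p)$.*

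*Proof.* Let $\Psi_j(z,F,w)\in\mathcal A$ be the same expectation when the cascade is run from stage $j$, in group $(z,F)$, with input $w$. Let $\bar\Psi_{j-1}(z,F',w')$ be the average of $\Psi_{j-1}(z_{j-1},F',w')$ over $z_{j-1}$ given $z_j=z$. For $j=1$, let it be $p\mapsto\langle\sigma(w'),p-w'\rangle$, which depends only on the $0$-flat $F'$.

Then $\Psi_j(z,F,w)$ is a convex combination of the following elements of $\mathcal A$:

1. the averages $\mathbf E_{\nu_s}\bar\Psi_{j-1}(z,F',w')$, which do not depend on $w$;
2. the function $p\mapsto\langle\sigma(u_T),p-u_T\rangle$, which does not depend on $w$;
3. the value of $\bar\Psi_{j-1}(z,\cdot,\cdot)$ at $R_s(w)$ and its child, for the first round $s$, if any, in which $w$ is far.

The coefficients depend only on $w$, the anchors and the $\eta_s$. Treat the items of types 1 and 2, and the functions attached to $0$-flats, as free parameters in $\mathcal A$.

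There are $O(\alpha^{-\theta})$ groups and $0$-flats. So $\Psi$ is determined by $\tilde O(\alpha^{-\theta})$ anchors, each with $\alpha^{-O(1)}$ choices, and by $\tilde O(\alpha^{-\theta})$ parameters in $[0,1]$ or $\mathcal A$. With the anchors fixed, moving each parameter by at most $\zeta$ adds $O(\zeta\log(1/\alpha))$ uniform error per stage. It suffices to discretize the parameters at a suitable $\zeta=\Theta(\alpha/\log(1/\alpha))$. ∎

### 6.2 The learner

We use a standard form of outcome indistinguishability, proved in Appendix A.

**Lemma 6.4.** *Let $\mathcal T$ be a finite family of functions $\psi(x,w,p)\in[-2,2]$ that are affine in $p\in\Delta$. From $O(\alpha^{-2}\log(2|\mathcal T|))$ samples one can find, with any fixed success probability below $1$, a predictor $w$ such that*
$$\mathbf E\,\psi(x,w,y)\le\mathbf E\,\psi(x,w,w)+O(\alpha)\qquad\text{for all }\psi\in\mathcal T.$$

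*Proof of Theorem 6.1.* Each step below uses $\tilde O(\alpha^{-\theta-2})$ fresh samples and has a small constant failure probability.

1. Find maps satisfying (4) by Lemma 3.4. This fits the budget because $k_j\le\alpha^{-\theta}$ and $\delta_j\ge\alpha$.
2. Find a subclass $\mathcal C_1$ of size $\alpha^{-O(1)}$ that approximates each $c\in\mathcal C$ within $\alpha$ in $L_1(\mathcal D)$. By Sauer's lemma and the $\varepsilon$-net theorem, it suffices to keep one function for each pattern on a sample.
3. Obtain $w$ from Lemma 6.4, applied to the family $\mathcal T$ of tests
$$\psi(x,w,p)=c(x)\,\mathbf E_{z_r\mid x}\big[\Psi'(z_r,w)(p)\big],\qquad c\in\mathcal C_1,\ \Psi'\in\mathcal N.$$
4. Draw independent pairs $(x,w)$, and write $\hat{\mathbf E}$ for expectation under their empirical law. Using Lemma 6.2, build an anchored cascade for this law, with $w_r=w$. Groups that are never reached receive arbitrary parameters. Output the resulting predictor $v$.

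By Hoeffding's inequality and a union bound, the sample in step 4 estimates $\mathbf E\,\psi(x,w,w)$ within $\alpha$ for every $\psi\in\mathcal T$. It likewise estimates $\Pr[c(x)\ne c(z_j)]$ within $\alpha\le\delta_j$ for all $j$ and all $c\in\mathcal C_1$. So (4) holds for these $c$ under the empirical law.

Fix $c\in\mathcal C_1$ and $\sigma$. Let $\Psi'\in\mathcal N$ approximate the function $\Psi$ of our cascade, and let $\psi$ be the corresponding test. Then
$$\begin{aligned}\mathbf E[c(x)\langle\sigma(v),y-v\rangle]&\le\mathbf E\,\psi(x,w,y)+\alpha\\&\le\mathbf E\,\psi(x,w,w)+O(\alpha)\\&\le\hat{\mathbf E}\,\psi(x,w,w)+O(\alpha)\\&\le\hat{\mathbf E}[c(x)\langle\sigma(v),w-v\rangle]+O(\alpha).\end{aligned}$$
By Lemmas 4.4 and 6.2, the last line is $O(\alpha\log(1/\alpha))$. Passing from $\mathcal C_1$ to $\mathcal C$ adds at most $2\alpha$. Rescaling $\alpha$ by a logarithmic factor completes the proof. ∎

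### 6.3 A matching lower bound

*Proof of the lower bound in Theorem 1.2.* Take the construction of Section 5.1 with $\varepsilon=1100\Lambda\alpha$. For $\xi\in\{\pm1\}^M$, obtain $\mathcal D_\xi$ from $\mathcal D_0$ by adding $10\alpha\,\xi_{a(x)}e_1$ to $f^*(x)$. For small $\alpha$, every label has conditional probability at least $1/(8r)$. Hence any two of these distributions have KL divergence $O(\alpha^2)$.

Suppose that $v$ has error at most $\alpha$ under both $\mathcal D_\xi$ and $\mathcal D_{\xi'}$. Its error under $\mathcal D_0$ is then at most $11\alpha$. Theorem 5.1 gives $\Pr[a(x)\ne a(v)]\le1/100$.

Let $\chi=(\xi-\xi')/2$. Apply the test $c=1$, $\sigma(u)=\chi_{a(u)}e_1$ under both distributions and subtract. This gives
$$20\alpha\,\mathbf E[\chi_{a(v)}\chi_{a(x)}]\le2\alpha.$$
Thus $\xi$ and $\xi'$ differ in a fraction $\mathbf E[\chi_{a(x)}^2]\le\frac1{10}+\frac2{100}<\frac14$ of their coordinates.

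By the Gilbert–Varshamov bound, there are $2^{\Omega(M)}$ sign vectors with pairwise relative distance at least $1/4$. A successful learner identifies $\xi$ among them with probability $2/3$. By Fano's inequality it needs $\Omega(M/\alpha^2)$ samples, which is $\Omega(\alpha^{-\theta-2})$ by (5). ∎

## A More Proofs

*Proof of Lemma 3.1.* Conditioned on $v=u$,
$$\mathrm{Cov}[c,y]=\mathbf E[c\,(y-u)]-\mathbf E[c]\,\mathbf E[y-u].$$
Since $1\in\mathcal C$, the average $\ell_1$ norm of this vector is at most $2\,\mathrm{MC}(v)$. That norm bounds the covariance with each of the $l$ label indicators.

Conversely, if $u$ is the mean label of a state, then $\mathbf E[c\,(y-u)]=\mathrm{Cov}[c,y]$ in that state. Sum (1) over the $r$ coordinates. Merging states with equal means cannot increase the total. ∎

*Proof of Lemma 3.2.* The theorem of [DWW51] states the following. On a nonatomic probability space, let finitely many functions $\pi_u\ge0$ sum to $1$, and fix finitely many integrable functions $\phi$. Then some partition $\{S_u\}$ has $\mathbf E[\phi\,\mathbb 1_{S_u}]=\mathbf E[\phi\,\pi_u]$ for all $u$ and $\phi$.

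Take $\pi_u(x)=\Pr[v=u\mid x]$. Let $\phi$ range over $c$ and $cf^*_i$, for $c$ in a finite $(\zeta/2)$-net of $\mathcal C$ in $L_1(\mathcal D)$ that contains $1$. The error against members of the net is unchanged, and the error against any other $c$ is larger by at most $\zeta$. ∎

The remaining proofs use a consequence of the regret bound for exponential weights and Azuma's inequality.

**Fact A.1.** *Run exponential weights on a finite set $E$ for $N$ rounds. In round $t$, given the current weights $\lambda_t$, choose uniformly bounded reward functions $g_{t,e}$ with $\sum_e\lambda_t(e)\,\mathbf E\,g_{t,e}\le\beta$. Update using their values on a fresh sample. Then, with any fixed probability below $1$,*
$$\max_{e\in E}\frac1N\sum_t\mathbf E\,g_{t,e}\le\beta+O\Big(\sqrt{\log(2|E|)/N}\Big).$$

*Proof of Lemma 3.4.* We may assume that $k$ is a power of two. Let $\delta=k^{-1/d}$. Draw a sample $S$ whose size $N=\Theta(k\delta^{-2}\log 2k)$ is a sufficiently large power of two.

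Take a matching as in Definition 3.3, and merge each pair into one of its endpoints. Repeat until a multiset $Z$ of $k$ points remains. When $n$ points remain, each represents $N/n$ sample points. The next merge therefore changes the value of any fixed $c$ on an $O(n^{-1/d})$ fraction of $S$. Summing the geometric series gives a map $S\to Z$ that changes each $c$ on an $O(\delta)$ fraction of $S$.

For a finitely supported law $\lambda$ on $\mathcal C$, put
$$\mathrm{dist}_\lambda(x,Z)=\min_{z\in Z}\Pr_{c\sim\lambda}[c(x)\ne c(z)].$$
We have shown that its average over $S$ is $O(\delta)$ for every $\lambda$.

For each set $I$ of $k$ sample indices, choose $\lambda_I$ to maximize $\mathbf E_\mu\,\mathrm{dist}_\lambda(x,S_I)$ to within $\delta$. This choice depends only on $S_I$. Apply Hoeffding's inequality to the other $N-k$ points, and take a union bound over the at most $N^k$ sets $I$. It follows that $\mathbf E_\mu\,\mathrm{dist}_\lambda(x,Z)=O(\delta)$ for every $\lambda$.

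Let $\mathcal C_0$ contain one function for each pattern of $\mathcal C$ on $S$. It has size $N^{O(1)}$. By the $\varepsilon$-net theorem, each $c\in\mathcal C$ agrees with some member of $\mathcal C_0$ on all of $Z$ and outside a set of $\mu$-measure $\delta$. So it suffices to handle $\mathcal C_0$.

Apply Fact A.1 with $E=\mathcal C_0$. Let $z_t(x)\in Z$ attain $\mathrm{dist}_{\lambda_t}(x,Z)$, and let $g_{t,c}(x)=\mathbb 1(c(x)\ne c(z_t(x)))$. Then $\beta=O(\delta)$. The required map is $x\mapsto z_t(x)$ for a uniformly random $t$. ∎

*Proof of Lemma 6.4.* Apply Fact A.1 with $E=\mathcal T$, and let $\psi_t$ be the $\lambda_t$-average of the tests. For each $x$, consider the finite game in which we choose $w\in\Delta\cap\alpha\mathbb Z^r$, an opponent chooses a label $y$, and we pay $\psi_t(x,w,y)-\psi_t(x,w,w)$.

Against a mixed strategy with mean $p$, a grid point nearest to $p$ pays $O(\alpha)$, because $\psi_t$ is bounded and affine in its last argument. By the minimax theorem, some law $\pi_t(x)$ pays $O(\alpha)$ against every label. Use the rewards
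$$g_{t,\psi}(x,y)=\mathbf E_{w\sim\pi_t(x)}\big[\psi(x,w,y)-\psi(x,w,w)\big].$$
The required predictor draws $w\sim\pi_t(x)$ for a uniformly random $t$. ∎
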